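# Attaining the Variance of the Multilevel BLUE Without Knowing the Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multilevel best linear unbiased estimator (BLUE) combines samples of overlapping groups of models, with weights that depend on the model covariance matrix. We show that, for any given sample allocation, its variance can be attained without information on this matrix. We construct an unbiased estimator whose covariance is bounded by that of the BLUE, with constant one, for every distribution with finite second moments. Suppose that the allocation has $L$ models, $K$ groups and $M\ge1$ samples, and evaluates model $\ell$ a total of $n_\ell$ times. Then our estimator evaluates this model at most $n_\ell+O(K^2(\sqrt{Ln_\ell}+L\log 2M))$ times in expectation, with an absolute implied constant. The estimator must be able to run further models at an input after seeing the first outputs there. We prove that this ability is necessary, and that the order $\sqrt{n_\ell}$ cannot be improved in general, already for two models.

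**Key words.** Uncertainty quantification, best linear unbiased estimator, multifidelity Monte Carlo, unknown covariance, leverage scores

**AMS subject classifications.** 65C05, 62J05, 62L05

## 1. Introduction.

Multilevel estimators reduce the cost of computing an expectation by combining an expensive model with cheaper, correlated ones. Examples are multilevel Monte Carlo [11], multifidelity Monte Carlo [16] and approximate control variates [12]. Schaden and Ullmann [17] placed these methods in one framework. A sample allocation specifies which groups of models share an input, and how often. For each allocation the multilevel BLUE has the smallest variance among linear unbiased estimators. Its complexity and the computation of optimal allocations are studied in [18, 7].

The weights of the BLUE depend on the model covariance matrix $C$, which is usually harder to obtain than the mean we are looking for. The conclusions of [17] ask whether this dependence can be removed, and name the ill-conditioning of $C$ as a further difficulty. In practice $C$ is estimated from a pilot sample, and the resulting estimators can be sensitive to this estimate [19]. Methods that account for the pilot have guarantees for a fixed distribution as the budget grows [22, 10].

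The Gauss–Markov theorem behind the BLUE requires only finite second moments, and it holds at every sample size. In this generality $C$ cannot be estimated to any relative accuracy, because an event that is absent from the sample may carry most of the variance. We show that the variance of the BLUE can be attained nevertheless.

The idea is as follows. Inputs are processed one at a time, and the weights are fitted to the earlier inputs by least squares. Most inputs are evaluated only on their own model group. If the contribution of an input depends strongly on weights that are still poorly determined, we evaluate more models there. We then average its contribution over the groups from which it could have come. The contributions of all groups sum to the quantity of interest, so this averaging removes the dependence on the weights. The additional evaluations are made in stages, and few inputs reach the rarely sampled models.

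Our main contributions are:

1. For every given allocation, an unbiased estimator that uses no information on the distribution and has at most the covariance of the BLUE, with the bound on the expected number of evaluations stated in the abstract (Theorem 2.1).
2. A proof that no such result holds, even up to a constant factor in the variance, if the group for each input is fixed before any output at that input is seen (Theorem 4.1).
3. A family of allocations with two models for which the square root overhead is necessary, even for biased estimators (Theorem 4.2).

Section 2 defines the estimator and bounds its variance. Section 3 bounds the number of evaluations and discusses the choice of the allocation. Section 4 contains the lower bounds. Section 5 compares the construction with earlier work, and Section 6 concludes.

## 2. Covariance-free multilevel estimator.

### 2.1. Setting and main result.

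Let $Z=(Z_1,\dots,Z_L)^T$ be the vector of model outputs. We assume only that it has finite second moments, and write $\mu$ for its mean and $C$ for its covariance matrix, which may be singular.

An *allocation* $m$ consists of nonempty groups $S^1,\dots,S^K$ with union $\{1,\dots,L\}$ and real sample sizes $m^1,\dots,m^K>0$. Put
$$M:=\sum_{k=1}^K m^k,\qquad n_\ell:=\sum_{k:\ \ell\in S^k}m^k .$$
Let $\mathcal B$ be the space of tuples $b=(b^1,\dots,b^K)$ of vectors in $\mathbb R^L$ such that $b^k$ is supported on $S^k$. For $\alpha\in\mathbb R^L$ define
$$\mathcal B_\alpha:=\Big\{b\in\mathcal B:\ \sum_k b^k=\alpha\Big\},\qquad V(m,\alpha):=\min_{b\in\mathcal B_\alpha}\sum_{k=1}^K\frac{(b^k)^TCb^k}{m^k}.\tag{2.1}$$
This is the variance of the BLUE for $\alpha^T\mu$. Indeed, let $R^k$ be the restriction to $S^k$ and $C^k:=R^kC(R^k)^T$. If all $C^k$ are invertible, Lagrange multipliers give the formula of [17],
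$$V(m,\alpha)=\alpha^T\Psi^{-1}\alpha,\qquad \Psi:=\sum_k m^k(R^k)^T(C^k)^{-1}R^k .$$

A *procedure* has access to i.i.d. inputs $\omega_1,\omega_2,\dots$ and to independent random numbers. In each step it chooses a pair $(\ell,i)$, based on what it has seen so far, and observes $Z_\ell(\omega_i)$. It does not see the inputs themselves. Eventually it stops and returns an estimate. We write $N_\ell$ for the number of evaluations of model $\ell$. As in [17], only model evaluations count as cost.

**Theorem 2.1.** *For every allocation with $M\ge1$ there is a procedure, depending only on the allocation, with the following properties. For every distribution of $Z$ with finite second moments, its output $\widehat\mu\in\mathbb R^L$ satisfies*
$$\mathbb E[\widehat\mu]=\mu,\qquad \operatorname{Var}(\alpha^T\widehat\mu)\le V(m,\alpha)\quad\text{for all }\alpha\in\mathbb R^L,\tag{2.2}$$
*and, for $\ell=1,\dots,L$,*
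$$\mathbb E[N_\ell]\le n_\ell+500K^2\Big(\sqrt{Ln_\ell}+L\log_2(2M)\Big).\tag{2.3}$$
*In particular, $\operatorname{Cov}(\widehat\mu)\preceq\Psi^{-1}$ whenever all $C^k$ are invertible.*

The overhead for an expensive model depends on the sample sizes of the cheap models only through $\log M$. No condition number appears. We have not optimized the constant.

We first construct a *basic estimator* for which (2.2) holds with second moments in place of covariances. The centering step is in Subsection 3.3. For the basic estimator we order the groups so that
$$m^1\ge m^2\ge\dots\ge m^K,$$
and we assume $m^1\ge1$.

### 2.2. Definition of the basic estimator.

We use a rooted tree with *group nodes* $1,\dots,K$ and *pooling nodes* $\bar1,\dots,\bar K$. The parent of $k$ is $\bar k$, the parent of $\bar k$ is $\overline{k+1}$, and the root is $\bar K$. We denote the parent of $v$ by $v^+$. We write $u\preceq v$ if $u$ belongs to the subtree with root $v$, and $u\prec v$ if in addition $u\neq v$. The model set of node $k$ is $S^k$, and that of node $\bar k$ is $S^1\cup\dots\cup S^k$.

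Fix an output vector $z\in\mathbb R^L$, which we suppress in the notation. It defines linear forms on $\mathcal B$,
$$f_k(b):=(b^k)^Tz,\qquad f_{\bar k}:=f_1+\dots+f_k .$$
The form $f_{\bar K}$ is equal to $\alpha^Tz$ on $\mathcal B_\alpha$, and so it vanishes on the subspace $\mathcal B_0$.

For a positive semidefinite quadratic form $Q$ on $\mathcal B$ and a linear form $f$, let
$$\|f\|_Q:=\sup\{|f(\delta)|:\ \delta\in\mathcal B_0,\ Q(\delta)\le1\}\in[0,\infty].$$
This quantity satisfies the triangle inequality and does not increase when $Q$ increases. If it is finite, then $f(\delta)^2\le\|f\|_Q^2Q(\delta)$ on $\mathcal B_0$.

**Rates.** Let $s_1\ge\dots\ge s_K>0$ be auxiliary sampling rates, and put $s_{\bar k}:=s_k$. Starting from the group nodes, define
$$q_k:=m^k+s_k,\qquad q_{\bar k}:=s_k+r_k+r_{\overline{k-1}},\qquad r_v:=\min\Big\{q_v,\ \frac{9K\|f_v\|_Q^2}{s_{v^+}}\Big\},\tag{2.4}$$
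with the conventions $r_{\bar0}:=0$ and $r_{\bar K}:=0$. Let $p_v:=r_v/q_v$. Below, $q_v$ is the rate at which inputs with output $z$ visit $v$, and $p_v$ is the probability that they move on to the parent.

For $u\preceq v$ let $P_{uv}:=\prod_{u\preceq w\prec v}p_w$, and let $P_{uv}:=0$ otherwise. Induction along the tree gives
$$q_v=\sum_{k=1}^KP_{kv}m^k+\sum_uP_{uv}s_u,\qquad P_{uv}q_u\le q_v,\qquad \sum_v(1-p_v)P_{uv}=1.\tag{2.5}$$
Finally, define a linear form, a quadratic form and a number by
$$y_v:=\frac1{q_v}\sum_{k=1}^KP_{kv}f_k,\qquad \Lambda_v:=\frac1{q_v}\sum_{k=1}^KP_{kv}\frac{f_k^2}{m^k},\qquad \nu_v:=\frac1{q_v}\sum_uP_{uv}s_u\in(0,1].\tag{2.6}$$
The objects $p_v$, $y_v$ and $\Lambda_v$ depend on $z$ only through the model set of $v$.

**Algorithm.** Let $H:=\lceil\log_2m^1\rceil$ and $t_h:=2^{h-H}$. Divide the time interval $(0,1]$ into epochs $I_0:=(0,t_0]$ and $I_h:=(t_{h-1},t_h]$, $h=1,\dots,H$. During $I_h$ set
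$$s_k:=6K\sqrt{Lm^k/t_h}.\tag{2.7}$$
Fresh inputs arrive according to independent Poisson processes, with rate $m^k+s_k$ at node $k$ and rate $s_k$ at node $\bar k$.

We maintain a quadratic form $Q_t$, starting from $Q_0=0$. Throughout an epoch, (2.4) and (2.6) are computed with the form from the *beginning of that epoch*. An input arriving at time $t$ is processed at once, as follows.

1. At the current node $v$, evaluate those models of its model set that have not yet been evaluated at this input.
2. With probability $p_v$, move to $v^+$ and return to step 1. Otherwise stop at $v$.
3. Let $\widehat b$ be the minimizer of $Q_{t-}$ on $\mathcal B_\alpha$ with smallest Euclidean norm. Record $Y:=y_v(\widehat b)$ and set $Q_t:=Q_{t-}+\Lambda_v$.

The estimate of $\alpha^T\mu$ is the sum $\sum_iY_i$ of all recorded values.

Neither the evaluations nor $Q_t$ depend on $\alpha$. Moreover, $\widehat b$ is the minimum norm solution of a linear system whose right-hand side is linear in $\alpha$. Hence one run defines a vector $\widetilde\mu$ with $\alpha^T\widetilde\mu=\sum_iY_i$ for all $\alpha$. This is the basic estimator.

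**Example 2.2 (Two models).** Let $S^1=\{1\}$, $S^2=\{1,2\}$ and $\alpha=e_2$. Then $\widehat b=(\beta e_1,\ e_2-\beta e_1)$, where $\beta$ is a control variate coefficient. Inputs that stop at nodes $1$ and $2$ contribute
$$\frac{\beta z_1}{m^1+s_1}\qquad\text{and}\qquad\frac{z_2-\beta z_1}{m^2+s_2},$$
respectively. Now suppose that $z_1\ne0$ and that the earlier epochs carry no information on $\beta$. Then the input moves to the root and contributes $z_2/(m^1+m^2+2s_1+2s_2)$, which does not involve $\beta$.

### 2.3. Properties of the basic estimator.

The rates (2.4) are chosen so that every recorded value has a small sensitivity to the weights.

**Lemma 2.3.** *If $p_v<1$, then $\|y_v\|_Q^2\le\nu_v$.*

*Proof.* For a group node $k\preceq v$, telescoping gives
$$1-P_{kv}=\sum_{k\preceq u\prec v}(1-p_u)P_{u^+v}.$$
We multiply by $f_k$ and sum over $k$. Since $f_u=\sum_{k\preceq u}f_k$, this yields
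$$q_vy_v=f_v-\sum_{u\prec v}(1-p_u)P_{u^+v}f_u.\tag{2.8}$$
Only nodes with $p_u<1$ contribute to the sum. For these, $\|f_u\|_Q^2=r_us_{u^+}/(9K)$. Also $P_{u^+v}r_u=P_{uv}q_u\le q_v$ by (2.5). Thus
$$P_{u^+v}\|f_u\|_Q\le\sqrt{\frac{q_v}{9K}}\ \sqrt{P_{u^+v}s_{u^+}}.$$
There are $K$ pooling nodes, each with at most two children. By the Cauchy–Schwarz inequality, the sum in (2.8) therefore has norm at most
$$2\sqrt{\frac{q_v}{9K}}\ \sqrt{K\sum_wP_{wv}s_w}=\frac23q_v\sqrt{\nu_v}.$$
If $v$ is the root, then $\|f_v\|_Q=0$. Otherwise $p_v<1$ and $s_{v^+}\le s_v\le q_v\nu_v$ give $\|f_v\|_Q\le\frac13q_v\sqrt{\nu_v}$. Adding the two bounds proves the claim. ∎

The next inequality holds for every realization. It takes the place of an accuracy statement for the estimated covariance.

**Lemma 2.4 (Pathwise bound).** *The recorded values satisfy*
$$\sum_iY_i^2\le\min_{b\in\mathcal B_\alpha}Q_1(b).$$

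*Proof.* Consider an input that arrives at time $t$ and stops at $v$, so that $p_v<1$. Let $b\in\mathcal B_\alpha$ and $\delta:=\widehat b-b\in\mathcal B_0$. As $\widehat b$ is a minimizer,
$$Q_{t-}(b)=Q_{t-}(\widehat b)+Q_{t-}(\delta).$$
The form $Q_{t-}$ dominates the form from the beginning of the epoch. Hence Lemma 2.3 gives $y_v(\delta)^2\le\nu_vQ_{t-}(\delta)$. By (2.5), (2.6) and the Cauchy–Schwarz inequality, we also have $y_v(b)^2\le(1-\nu_v)\Lambda_v(b)$. Consequently
$$Y^2\le\Big(\sqrt{(1-\nu_v)\Lambda_v(b)}+\sqrt{\nu_vQ_{t-}(\delta)}\Big)^2\le\Lambda_v(b)+Q_{t-}(\delta)=Q_t(b)-Q_{t-}(\widehat b).$$
Minimizing over $b$ shows that $Y^2\le\min_{\mathcal B_\alpha}Q_t-\min_{\mathcal B_\alpha}Q_{t-}$. Now sum over the arrivals. ∎

We use two standard facts about a Poisson process of points $(t_i,x_i)$ with finite intensity measure $\lambda$ that is absolutely continuous in time [13, Section II.3]. Let $G$ be a predictable integrand.

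- If $G\ge0$, then $\mathbb E\sum_iG(t_i,x_i)=\mathbb E\int G\,d\lambda$.
- If $\mathbb E\int G^2d\lambda<\infty$, then $\sum_iG(t_i,x_i)-\int G\,d\lambda$ has mean zero and variance $\mathbb E\int G^2d\lambda$.

In our case the mark $x_i$ consists of the entry node, the full vector $Z(\omega_i)$ and the random numbers for step 2.

**Theorem 2.5.** *The basic estimator is unbiased, and*
$$\operatorname{Var}(\alpha^T\widetilde\mu)=\mathbb E\sum_iY_i^2\le\min_{b\in\mathcal B_\alpha}\sum_{k=1}^K\frac{\mathbb E[((b^k)^TZ)^2]}{m^k}.\tag{2.9}$$

*Proof.* Given the past, inputs with output $z$ stop at $v$ with intensity $(1-p_v)q_v$ with respect to $dt\,\mathbb P(Z\in dz)$. The last identity in (2.5) gives, for every $z$,
$$\sum_v(1-p_v)q_v\,y_v=\sum_kf_k,\qquad \sum_v(1-p_v)q_v\,\Lambda_v=\sum_k\frac{f_k^2}{m^k}.\tag{2.10}$$
By the second identity, $\mathbb E[Q_1(b)]=\sum_k\mathbb E[((b^k)^TZ)^2]/m^k$ for each fixed $b$. Lemma 2.4 now proves the inequality in (2.9).

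In particular, the predictable integrand that defines the $Y_i$ is square integrable. By the first identity in (2.10) and $\widehat b\in\mathcal B_\alpha$, its integral with respect to $\lambda$ is the constant $\alpha^T\mu$. The second fact above gives the unbiasedness and the equality in (2.9). ∎

Thus the computable quantity $\sum_iY_i^2$ is also an unbiased estimate of the variance.

## 3. Number of model evaluations.

It remains to show that few inputs move up the tree. For $k\le j$ define
$$T_{kj}:=\min\Big\{q_{\bar j},\ \frac{9K\|f_j\|_Q^2}{s_k}\Big\}.$$
We first bound all rates $r_v$ by these quantities, and then bound their expectations.

### 3.1. Pointwise bounds for the rates.

**Lemma 3.1.** *For every $z$ we have $r_j\le T_{jj}$ and $r_{\overline{k-1}}\le K\sum_{j\ge k}T_{kj}$.*

*Proof.* The first bound follows from $r_j\le q_{\bar j}$. For the second, put $\varphi_k:=(r_{\bar k}s_{k+1}/(9K))^{1/2}$ for $1\le k<K$, and $\varphi_K:=0$. Then $\varphi_k\le\|f_{\bar k}\|_Q$, with equality if $p_{\bar k}<1$. We show by downward induction that
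$$\varphi_k\le\sum_{j>k}\min\Big\{\sqrt{\frac{q_{\bar j}s_{k+1}}{9K}},\ \|f_j\|_Q\Big\}.\tag{3.1}$$

This is trivial for $k=K$. For $k<K$, let $i>k$ be the smallest index with $p_{\bar i}<1$. It exists because $p_{\bar K}=0$. The pooling nodes strictly between $\bar k$ and $\bar i$ pass on their whole rate, so $q_{\bar j}\ge r_{\bar k}$ for $k<j\le i$.

If for one such $j$ the minimum in (3.1) is attained by its first argument, then that term alone is at least $\varphi_k$. Otherwise we use
$$\varphi_k\le\|f_{\bar k}\|_Q\le\sum_{j=k+1}^i\|f_j\|_Q+\varphi_i$$
and apply the induction hypothesis to $\varphi_i$, recalling that the $s_j$ are nonincreasing. This proves (3.1).

For $k\ge2$, (3.1) with index $k-1$ reads $\sqrt{r_{\overline{k-1}}}\le\sum_{j\ge k}\sqrt{T_{kj}}$, and the Cauchy–Schwarz inequality gives the claim. For $k=1$ there is nothing to prove. ∎

### 3.2. Bounds in expectation.

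In the next lemma the expectation is over the earlier epochs and over an independent $z$ with the distribution of $Z$.

**Lemma 3.2.** *In every epoch $h\ge1$ and for all $k\le j$,*
$$|I_h|\,\mathbb E[T_{kj}]\le6L+6\sqrt{Lm^kt_h}.$$

*Proof.* In this proof, primes refer to epoch $h$ and unprimed symbols to epoch $h-1$. We have $Q'\ge Q$ and $s_v'=s_v/\sqrt2$. Induction in (2.4) therefore gives $q_v'\le\sqrt2q_v$ and $r_v'\le\sqrt2r_v$ for every $z$. Define
$$\rho:=\begin{cases}q_{\bar j},&\text{if }p_j=1,\\ q_j,&\text{if }p_j<1.\end{cases}$$
We claim that $T'_{kj}\le\sqrt2\rho$. If $p_j=1$, this follows from $q'_{\bar j}\le\sqrt2q_{\bar j}$. If $p_j<1$, it follows from
$$\frac{9K\|f_j\|_{Q'}^2}{s_k'}\le\sqrt2\,\frac{9K\|f_j\|_Q^2}{s_j}<\sqrt2q_j.$$
Since $m^j\le m^k$, we conclude that
$$T'_{kj}\le\Big(\sqrt2+\frac{9Km^k}{s_k'}\Big)\min\Big\{\rho,\ \frac{\|f_j\|_{Q'}^2}{m^j}\Big\}.\tag{3.2}$$

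Now condition on the history before epoch $h-1$. The rates are fixed during this epoch. Hence its pairs $(z,v)$ of output and stopping node form a Poisson process with intensity $|I_{h-1}|(1-p_v)q_v\,\mathbb P(Z\in dz)$. To each pair we attach the linear form
$$g_{z,v}:=\sqrt{\frac{P_{jv}}{q_vm^j}}\;f_j .$$
Let $g_1,g_2,\dots$ be the forms that occur in the epoch, and let $G:=\sum_ig_i^2$. Then $G\le Q'$ by (2.6).

The numbers $\|g_i\|_G^2$ are the diagonal entries of the orthogonal projector onto the space $\{(g_i(\delta))_i:\delta\in\mathcal B_0\}$. This space has dimension at most $L$, because each $g_i$ depends only on $\delta^j$. Thus $\sum_i\|g_i\|_G^2\le L$.

For any further linear form $g$, with $x:=\|g\|_G^2\in[0,\infty]$, we have
$$\|g\|_{G+g^2}^2=\frac x{1+x}\ge\frac12\min\{1,\|g\|_{Q'}^2\},$$
where the fraction is $1$ if $x=\infty$.

The Mecke equation [14, Theorem 4.1] states that $\mathbb E\sum_{a\in\eta}F(a,\eta)=\int\mathbb E[F(a,\eta+\delta_a)]\,\lambda(da)$ for a Poisson process $\eta$ with intensity $\lambda$ and any $F\ge0$. Applying it to $\sum_i\|g_i\|_G^2$ gives
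$$\mathbb E\sum_v(1-p_v)\min\Big\{q_v,\ P_{jv}\frac{\|f_j\|_{Q'}^2}{m^j}\Big\}\le\frac{2L}{|I_{h-1}|}.\tag{3.3}$$

Whenever $(1-p_v)P_{jv}>0$, we have $q_v\ge P_{jv}\rho$. If $p_j<1$, this is (2.5). If $p_j=1$, then $\bar j\preceq v$ and $P_{jv}=P_{\bar jv}$, so (2.5) applies with $u=\bar j$. Since $\sum_v(1-p_v)P_{jv}=1$, it follows from (3.3) that
$$\mathbb E\min\Big\{\rho,\ \frac{\|f_j\|_{Q'}^2}{m^j}\Big\}\le\frac{2L}{|I_{h-1}|}\le\frac{4L}{|I_h|}.$$
We insert this into (3.2) and use $9Km^k/s'_k=\frac32\sqrt{m^kt_h/L}$ and $4\sqrt2<6$. ∎

**Theorem 3.3.** *The basic estimator satisfies*
$$\mathbb E[N_\ell]\le n_\ell+62K^2\sqrt{Ln_\ell}+13K^2L(H+1).$$

*Proof.* Let $k$ be the smallest index with $\ell\in S^k$. Then $m^j\le n_\ell$ for all $j\ge k$.

Model $\ell$ is evaluated only at inputs that arrive at a group node containing $\ell$, or that visit a pooling node $\bar j$ with $j\ge k$. The first such pooling node is reached by a direct arrival, from the group node $j$, or from $\overline{k-1}$. By Lemma 3.1, the rate of evaluations at output $z$ is therefore at most
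$$n_\ell+2Ks_k+\sum_{j\ge k}T_{jj}+K\sum_{j\ge k}T_{kj}.$$
For $h\ge1$ we have $|I_h|=t_h/2$. By (2.7) and Lemma 3.2, the expected number of evaluations in epoch $h$ is at most
$$|I_h|n_\ell+18K^2\sqrt{Ln_\ell t_h}+12K^2L.$$
In epoch $0$ we have $t_0m^1\le1$, so the expected number of all arrivals is at most $K(1+12K\sqrt L)\le13K^2L$. We sum over the epochs and use $\sum_h\sqrt{t_h}\le2+\sqrt2$. ∎

### 3.3. Centering and proof of the main result.

*Proof of Theorem 2.1.* Evaluate all models at one separate input, call the result $z^0$, and condition on it. Introduce the constant $1$ as a model with index $0$, and let $\widetilde Z:=(1,Z-z^0)$. With $\varepsilon:=M^{-1/2}\le1$, define the allocation
$$\widetilde S^0:=\{0\},\quad \widetilde m^0:=M(1+1/\varepsilon),\qquad \widetilde S^k:=S^k\cup\{0\},\quad\widetilde m^k:=(1+\varepsilon)m^k.$$
Apply the basic estimator to it. Let $\widehat\mu$ be $z^0$ plus the last $L$ components of the result. By Theorem 2.5, $\mathbb E[\widehat\mu\mid z^0]=\mu$.

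Let $b$ be a minimizer in (2.1), and put
$$\widetilde b^0:=(\alpha^T(\mu-z^0),\,0),\qquad \widetilde b^k:=(-(b^k)^T(\mu-z^0),\,b^k).$$
These vectors sum to $(0,\alpha)$. Hence (2.9) gives
$$\operatorname{Var}(\alpha^T\widehat\mu\mid z^0)\le\frac{V(m,\alpha)}{1+\varepsilon}+\frac{(\alpha^T(\mu-z^0))^2}{M(1+1/\varepsilon)}.$$
The last numerator has expectation
$$\alpha^TC\alpha\le\Big(\sum_k\sqrt{(b^k)^TCb^k}\Big)^2\le M\,V(m,\alpha).$$
Since $1/(1+\varepsilon)+1/(1+1/\varepsilon)=1$, this proves (2.2).

The new allocation has at most $2K$ groups and $2L$ models. As $n_\ell\le M$, its evaluation counts satisfy $\widetilde n_\ell\le\min\{2n_\ell,\ n_\ell+\sqrt{n_\ell}\}$. Its largest sample size is $\widetilde m^0\le2M^{3/2}$, so $H+1\le3\log_2(2M)$. Including the evaluation of $z^0$, Theorem 3.3 gives
$$\mathbb E[N_\ell]\le1+n_\ell+\sqrt{n_\ell}+496K^2\sqrt{Ln_\ell}+312K^2L\log_2(2M),$$
which implies (2.3). ∎

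**Remark 3.4 (Nonlinear features).** A square integrable function of the outputs in one group can be added as a further model to each group that contains its arguments. Wherever the algorithm needs this feature, its arguments are already evaluated. Theorem 2.1 thus applies with $L$ increased by the number of features. The resulting variance bound is never larger than that of the original BLUE.

### 3.4. Cost and sample allocation.

Suppose that one evaluation of model $\ell$ costs $w_\ell>0$, and let $W:=\sum_\ell w_\ell$. The BLUE costs $B=\sum_\ell w_\ell n_\ell$. By (2.3) and the Cauchy–Schwarz inequality, the expected cost of our estimator is at most
$$B+500K^2\Big(\sqrt{LWB}+LW\log_2(2M)\Big).\tag{3.4}$$

Theorem 2.1 takes the allocation as given. If it is computed from a guess or an independent estimate of $C$, the theorem applies conditionally. Errors in that estimate then affect the variance bound only through the allocation. This gives an asymptotic comparison with the sample allocation optimal BLUE of [17]. Let $V_*(B)=V_*(1)/B$ be the infimum of $V(m,\alpha)$ over allocations of cost $B$.

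**Corollary 3.5.** *Fix the costs, $\alpha\neq0$ and $\eta\in(0,1)$. For $B\ge W$ there are unbiased estimators of $\alpha^T\mu$ that use no information on the distribution and have expected cost at most $B+O(\sqrt B)$. For each fixed distribution with finite second moments and $C\succ0$, their variances $v(B)$ satisfy*
$$\limsup_{B\to\infty}\frac{v(B)}{V_*(B)}\le\frac1{1-\eta}.$$

*Proof.* Fix an allocation $\bar u$ of cost one that is positive on all nonempty groups. Let $\mathcal M$ be the compact set of all $(1-\eta)u+\eta\bar u$, where $u\ge0$ has cost one. The function $V(\cdot,\alpha)$ is continuous on $\mathcal M$, and its minimum there is at most $V_*(1)/(1-\eta)$.

Compute the sample covariance $\widehat C$ from $\lceil\sqrt B\rceil+1$ joint samples. Let $\widehat u$ be a measurable choice of minimizer of (2.1) over $\mathcal M$, with $\widehat C$ in place of $C$. Apply Theorem 2.1 to $B\widehat u$ with fresh inputs. The cost bound follows from (3.4), and $Bv(B)\le\mathbb E[V(\widehat u,\alpha)]$.

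For each $\delta\in(0,1)$, the event $(1-\delta)C\preceq\widehat C\preceq(1+\delta)C$ has probability tending to one. On this event $V(\widehat u,\alpha)\le\frac{1+\delta}{1-\delta}\min_{\mathcal M}V(\cdot,\alpha)$. Since $V(\cdot,\alpha)$ is bounded on $\mathcal M$, the claim follows. ∎

## 4. Lower bounds.

Both results in this section allow biased estimators.

### 4.1. Choosing the group in advance.

We call a procedure *passive* if, for each input, it selects the group of models to be evaluated before seeing any output at that input. The selection may depend on all outputs at earlier inputs. Methods that run a pilot study and then sample the selected groups are passive.

**Theorem 4.1.** *Consider any allocation with $L=K=2$, $S^1=\{1\}$ and $S^2=\{1,2\}$. Let $A,D\ge1$. Suppose that a passive procedure satisfies*
$$\mathbb E[(\widehat\mu_2-\mu_2)^2]\le A\,V(m,e_2),\qquad \mathbb E[N_2]\le D$$
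*for all distributions with finite second moments. Then $D\ge M/(4A)$.*

*Proof.* Let $Z_1$ be Bernoulli with parameter $\theta:=1/(2D)$, and consider the two distributions with $Z_2=\pm Z_1$. The choice $b^1=\pm(m^1/M)e_1$, $b^2=e_2-b^1$ shows that $V(m,e_2)\le\theta/M$ for both.

Run the procedure on both distributions with the same values of $Z_1$ and the same random numbers. The runs agree unless $Z_2$ is evaluated at an input with $Z_1=1$. By passivity, this has probability at most $\theta D=1/2$. When the runs agree, their squared errors sum to at least $2\theta^2$. One of the two mean square errors is therefore at least $\theta^2/2$. Thus $\theta^2/2\le A\theta/M$, which is the claim. ∎

For example, let $m^2=1$. For a guarantee over all distributions, a passive procedure needs order $M$ evaluations of $Z_2$, whereas Theorem 2.1 needs $O(\log 2M)$.

### 4.2. The square root overhead.

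**Theorem 4.2.** *There are absolute constants $\kappa,n_0\in\mathbb N$ and $c>0$ with the following property. For an integer $n\ge n_0$, consider the groups $\{1\},\{2\},\{1,2\}$ with sample sizes $n,\kappa n,1$. Suppose that a procedure satisfies*
$$\mathbb E[(\widehat\mu_1-\mu_1)^2]\le V(m,e_1),\qquad\mathbb E[N_\ell]\le n_\ell+D\quad(\ell=1,2)$$
*for all distributions with finite second moments. Then $D\ge c\sqrt n$.*

*Proof.* We may assume that no evaluation is repeated, that $n$ is large, and that $D\le\sqrt n$. Let $N$ be the number of distinct inputs used. Then $J:=N_1+N_2-N$ is the number of inputs at which both models are evaluated. Note that $n_1+n_2=M+1$.

*Step 1: for identical models, few inputs are used twice.* Let $Z_1=Z_2\sim\mathcal N(\vartheta,1)$. The choice $b^1=(n/M)e_1$, $b^2=(\kappa n/M)e_2$, $b^3=e_1-b^1-b^2$ gives $V(m,e_1)\le1/M$.

Under the prior $\vartheta\sim\mathcal N(0,4)$, the posterior variance at the end of the run is $1/(N+1/4)$. If $\mathbb E[N]\le M-1$ held for all $\vartheta$, Jensen's inequality would give a Bayes risk larger than $1/M$. So $\mathbb E[N]>M-1$ for some $\vartheta$. After translating both outputs, we may assume that this value is $\vartheta=0$. We denote this distribution by $\mathbb P_0$. Then $\mathbb E_0[J]\le2D+2$.

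Put $j:=\lfloor\sqrt n/64\rfloor$ and $\mathcal E:=\{J\ge j\}\cup\{\widehat\mu_1>3/\sqrt n\}$. Markov's inequality gives
$$\mathbb P_0(\mathcal E)\le\frac{2D+2}{j}+\frac1{9\kappa}.\tag{4.1}$$

*Step 2: an alternative.* Let $\theta:=8/\sqrt n$. Under $\mathbb P_1$, let $Z_2\sim\mathcal N(0,1)$. Independently, set $Z_1:=|Z_2|$ with probability $\theta$, and $Z_1:=Z_2$ otherwise. The density of $Z_1$ with respect to $\mathcal N(0,1)$ is $1+\theta\operatorname{sgn}x$. Hence $\mu_1=\theta\sqrt{2/\pi}>6/\sqrt n$ and $V(m,e_1)\le\operatorname{Var}(Z_1)/n\le1/n$. Markov's inequality gives $\mathbb P_1(\mathcal E)\ge7/8$.

*Step 3: change of measure.* Record the run until it ends or until $j$ inputs have been evaluated twice. This record determines whether $\mathcal E$ occurs.

Under $\mathbb P_1$ and given the past, the second evaluation at an input differs from the first with probability at most $\theta$, whichever model came first. With probability at least $1-j\theta\ge7/8$, the record therefore contains no disagreement.

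Let $\xi_1,\xi_2,\dots$ be the signs of those values of $Z_1$ in the record that were the first evaluation at their input. On records without disagreement, the likelihood ratio of $\mathbb P_1$ to $\mathbb P_0$ is at most
$$\prod_i(1+\theta\xi_i)\le\exp\Big(\theta\sum_i\xi_i\Big).$$
Indeed, a first evaluation of $Z_2$ contributes the factor one, and an agreeing second evaluation contributes a factor of at most one.

Under $\mathbb P_1$ the $\xi_i$ are an initial segment of an i.i.d. sequence with mean $\theta$. Since $\mathbb E_1[N_1]\le2n$, there are at most $16n$ of them with probability at least $7/8$. By Kolmogorov's inequality, the first $16n$ partial sums of $\xi_i-\theta$ are all at most $12\sqrt n$ with probability at least $7/8$. On these two events the exponent is at most $16n\theta^2+12\theta\sqrt n=1120$.

The intersection of $\mathcal E$ with the three events of this step has $\mathbb P_1$-probability at least $1/2$. It follows that $\mathbb P_0(\mathcal E)\ge\gamma:=e^{-1120}/2$. Choose $\kappa\ge1/\gamma$. Then (4.1) gives $2D+2\ge8\gamma j/9$, which proves the claim for large $n$. ∎

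**Remark 4.3.** Both proofs use singular covariance matrices, but the theorems remain true if the guarantees are required only for $C\succ0$. To see this, replace each output vector independently, with probability $\delta$, by a standard normal vector. As $\delta\to0$, Fatou's lemma carries the bounds on the error and on $\mathbb E[N_\ell]$ over to the original distribution. Here we use that (2.1) is upper semicontinuous in $C$.

## 5. Comparison to other estimators.

**Estimated weights.** For control variates with normal outputs, the loss from estimating the coefficients is classical [15]. The methods in [22, 10] balance a pilot study against the final estimator, and [10] obtains asymptotic guarantees relative to the optimally allocated BLUE. The same estimation problem appears in prediction-powered inference [6]. These methods also choose the allocation, which we do only in Corollary 3.5. They are passive, so Theorem 4.1 shows that they cannot have the guarantee of Theorem 2.1.

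**Selection of inputs.** Cheap observations are used to choose expensive ones in balanced sampling [9], in unbiased regression by volume sampling [8], and in active inference [23, 2]. In [9, 8] all auxiliary variables are available before the response is observed. With overlapping groups, one must also decide how much weight each group receives for a model that several groups share. We are not aware of a published estimator that attains the BLUE variance in this setting, at finite sample size and with only second moments.

**Ingredients.** Several steps adapt known ideas. Dividing by the total rate $q_v$ in (2.6) follows the balance heuristic of multiple importance sampling [20]. Telescoping least squares minima, as in Lemma 2.4, is standard in online regression [1, 21]. Sampling by leverage with respect to earlier data appears in [5], and the leave-one-out count behind (3.3) is a Poisson version of an argument in [4]. The proof of Theorem 4.2 is a superefficiency argument in the spirit of [3]. The new element is the tree of rates (2.4). It gives the pathwise bound with constant one, while the main overhead term for each model depends on that model's own sample size.

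## 6. Conclusions.

For any given allocation, the variance of the multilevel BLUE can be attained by an unbiased estimator that knows nothing about the distribution. Finite second moments suffice, and the conditioning of the covariance matrix does not enter the guarantee. For fixed $K$ and $L$, the price is $O(\sqrt{n_\ell}+\log 2M)$ additional evaluations of model $\ell$ in expectation. The square root is necessary in general, as is the ability to return to an input.

We do not know whether the logarithmic term is necessary, or what the optimal dependence on $K$ and $L$ is. The constants in (2.3) are too large to certify a gain at small budgets, and the analysis assumes exact arithmetic. A tuned implementation and its numerical study remain open.
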